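# Parameter-Free Zeroth-Order Optimization with a Dimension-Free Rate in Every Direction, after a Polynomial Start-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-free zeroth-order methods choose their own step size and smoothing radius, but their guarantees are tied to a geometry fixed in advance. We show that adapting to the geometry costs only a constant factor and a polynomial start-up. Let $f:\mathbb R^d\to\mathbb R$ be possibly nonconvex, with Lipschitz gradient and initial gap at most $\Delta$. Using $T\ge\widetilde\Omega(d^9)$ exact function values and no problem constants, our algorithm returns a list of points. With high probability, simultaneously for every $P\succeq0$, the list average of $\nabla f^\top P\nabla f$ is $O(\Delta/T)\cdot\sup_x|\operatorname{tr}(P\nabla^2f(x))|$, plus a superpolynomially small multiple of $\operatorname{tr}P$. The constant is absolute. Thus every direction obtains the rate of tuned gradient descent along that direction alone. One computable point of the list attains the tuned rate $O(dL\Delta/T)$ in all norms at once, where $L$ is the smoothness constant in each norm, subject to a mild nondegeneracy condition. The bound for general $P$ is optimal up to a factor $T^{o(1)}$ when $\exp(C\sqrt{\log T})\le d\le T^{1/10}$, even among algorithms that receive full gradients.

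## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ is smooth, possibly nonconvex, and accessible only through its values.

Ren & Luo (2025) removed the tuning of the step size and smoothing radius for convex problems. The PF-VRZO paper (Anonymous) takes up the same task for nonconvex finite sums, and closes by asking whether adaptivity has a price in the smooth nonconvex setting. It leaves one choice to the user: coordinate directions or random directions. Both of its variants are analyzed in the Euclidean norm, and both bounds contain a factor $d$.

This remaining choice matters. Let $L(u)$ bound the curvature of $f$ along $u$. Suppose a tuned method draws $u$ from a distribution $\mathcal D$ and moves from $x$ to $x-\langle\nabla f(x),u\rangle u/L(u)$. After $T$ steps, the descent lemma gives, at a random iterate,

$$\mathbb E_x\,\mathbb E_{u\sim\mathcal D}\,\frac{\langle\nabla f(x),u\rangle^2}{L(u)}\le\frac{2\Delta}{T}. \tag{2}$$

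Coordinate, spherical, sparse, low-rank and preconditioned sampling give different instances of (2). In general none implies the others.

> **Q1.** Can one algorithm, which knows no curvature bounds, attain (2) for every $\mathcal D$ at once?

**A1.** Yes, up to an absolute constant and a negligible additive term, once $T\ge\widetilde\Omega(d^9)$. This includes point masses, so every squared directional derivative is $O(L(u)\Delta/T)$ on average over the output. The factor $d$ appears only when the directions are added up.

> **Q2.** No algorithm can test every direction. How can it know that an untested direction would not have done better?

**A2.** The expected gain of a Gaussian step with covariance $\Sigma$ is controlled by $\nabla f^\top\Sigma\nabla f$ and $\operatorname{tr}(\Sigma\nabla^2f)$. Both are linear in $\Sigma$, even when $f$ is nonconvex. When such steps fail, we extract either a small gradient or a matrix that bounds the curvature from below in all directions. A determinant argument shows that polynomially many of these events suffice. The main difficulty is that function values can be very heavy-tailed while $\Sigma$ is wrong. We therefore truncate them, and prove that the truncated matrix is still valid in every geometry.

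**Table 1.** Guarantees after $T$ values of $f$, without constants. Here $L_{\mathcal X}$ is the smoothness constant in a norm $\mathcal X$, and $\tau(P)=\sup_x|\operatorname{tr}(P\nabla^2f(x))|$. The last two rows need condition (3), and omit the small term in (7) and the nondegeneracy condition of Corollary 1.

| Method | Must know | Quantity | Bound |
|---|---|---|---|
| Random directions (Nesterov & Spokoiny) | $L$ | $\Vert\nabla f\Vert^2$ | $dL\Delta/T$ |
| Finite-difference steepest descent | $\mathcal X$, $L_{\mathcal X}$ | $\Vert\nabla f\Vert_{\mathcal X^*}^2$ | $dL_{\mathcal X}\Delta/T$ |
| PF-VRZO-coord, one component | $d$ | $(\mathbb E\Vert\nabla f\Vert)^2$ | $\widetilde O(d(1+\Delta+L^2)^2/T)$ |
| Theorem 1 | $d$ | $\nabla f^\top P\nabla f$, all $P\succeq0$ | $\tau(P)\Delta/T$ |
| Corollary 1 | $d$ | $\Vert\nabla f\Vert_{\mathcal X^*}^2$, all $\mathcal X$ | $dL_{\mathcal X}\Delta/T$ |

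The contributions are the following.

- **A dimension-free guarantee for all weightings.** After the start-up, one run is competitive with every sampling distribution (Theorem 1).
- **One point for all norms.** The same run gives a point that is stationary at the tuned rate in every nondegenerate norm, ellipsoidal or not (Corollary 1).
- **A nearly matching lower bound.** In a range of dimensions covered by Theorem 1, full gradients improve its guarantee by at most $T^{o(1)}$ (Theorem 2).

These results concern query complexity. The start-up exponent is large, and the method uses exact values at very small and very large radii. We do not use variance reduction, so for a sum of $n$ components each value of $f$ costs $n$ component queries.

## 2 Preliminaries

**Remark 1.** The algorithm receives only $d$, a starting point $x_0$ and a budget $T$. Running it with $T=2,4,8,\dots$ removes the budget from the input at a constant-factor cost.

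**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $a_-=\max\{-a,0\}$. The vector $z$ is always $N(0,I)$. The density of $N(0,tI)$ is $\gamma_t$, and $U_t=U*\gamma_t$. The letter $C$ denotes absolute constants that may change from line to line.

**Assumption 1 (Lipschitz gradient).** $f$ is $L$-smooth, that is, $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

**Assumption 2 (Boundedness).** $f(x_0)-\inf f\le\Delta$, where $\Delta>0$.

**Definition 1 (Weighted curvature).** For $P\succeq0$, let

$$\tau_f(P)=\operatorname*{ess\,sup}_x\,\bigl|\operatorname{tr}(P\nabla^2f(x))\bigr|,\qquad L(u)=\tau_f(uu^\top).$$

The Hessian exists almost everywhere by Rademacher's theorem. We omit the subscript when the function is $f$.

Fix sufficiently large integer constants $C_1,C_2,C_0$, in that order, and set

$$\ell=\Bigl\lfloor\Bigl(\frac{T}{C_0d^9}\Bigr)^{1/13}\Bigr\rfloor,\qquad \Lambda=e^{3\ell},\qquad N=C_1d^6\ell^6,\qquad B=11\ell N,$$

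$$\alpha=\frac1{2(C_2d\ell^2)^2},\qquad m=\lceil d\ell/\alpha\rceil .$$

The *start-up condition* is

$$\ell\ge\max\{\log T,\ \log L,\ |\log\Delta|\}. \tag{3}$$

It holds once $T\ge Cd^9\log^{13}(2+d+L+\Delta+1/\Delta)$. We assume it throughout Section 3 and Appendix C. It implies that $\ell$ is at least a large absolute constant, and that $d$, $2N$ and $1/\alpha$ are at most $T\le e^\ell$.

## 3 A parameter-free method with an adaptive smoothing matrix

### 3.1 Gaussian steps

The method keeps a matrix $H\succ0$ and a target decrease $\theta>0$. A *step* queries $x+H^{-1/2}z$ and moves there if the value is lower. The *normalized function* at $x$ is

$$\phi(s)=\frac{f(x+H^{-1/2}s)-f(x)}{\theta}.$$

A step lowers $f$ by $\theta\,\phi(z)_-$. We call $\phi$ *productive* if $\mathbb E\min\{\phi(z)_-,B/64\}\ge1$.

The algorithm maintains $H\succeq e^{-2\ell}\theta^{-1}I$, $\theta\ge e^{-2\ell}$ and $f(x)\le f(x_0)$. Consequently,

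$$\phi\text{ is }\Lambda\text{-smooth},\qquad\phi(0)=0,\qquad\phi\ge-\Lambda,\qquad\|\nabla\phi(0)\|\le\sqrt2\,\Lambda. \tag{4}$$

### 3.2 Zeroth-order curvature estimators

A *probe* $\pi=(y,t,v,\omega)$ consists of a center $y$, a variance $t>0$, a unit vector $v$, and a $C^2$ function $\omega:\mathbb R\to\mathbb R$ with $|\omega(\zeta)|,|\omega'(\zeta)|,|\omega''(\zeta)|\le2(1+|\zeta|)^3$. Its *sample point* is $y+\sqrt t\,z$. With $\zeta=\langle v,z\rangle$, define

$$W(z)=\omega(\zeta)(zz^\top-I)-\omega'(\zeta)(zv^\top+vz^\top)+\omega''(\zeta)vv^\top,$$

$$M_\pi(U)=\frac{\mathbb E[U(y+\sqrt t\,z)W(z)]}{t+\|y\|^2}.$$

Since $W=\nabla^2(\omega\gamma_1)/\gamma_1$, the matrix $M_\pi(U)$ is a weighted average of Hessians when $U$ is smooth. For a distribution $\nu$ on probes, put $M_\nu=\mathbb E_{\pi\sim\nu}M_\pi$.

We use two linear functionals. For $g\ne0$ and $v=g/\|g\|$, let

$$\Phi_g(U)=\mathbb E\bigl[U(z)(1-\sin\langle v,z\rangle)\bigr].$$

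For $w\neq0$ and a sign $\varsigma$, put $r=\|w\|$, $v=w/r$, $t_0=e^{-20\ell}r^2$ and $R=e^{5\ell}\max\{r,1\}$. Let

$$\Psi_{w,\varsigma}(U)=\varsigma\left(\frac{U_{t_0}(w)}{r^2}-\int_0^1(1-\lambda)\,\partial_v^2U_{R^2}(\lambda w)\,d\lambda\right)+\frac{\ell^2U_{R^2}(0)}{R^2}.$$

**Lemma 1 (Trace representation).** *For each of these functionals there are an explicit distribution $\nu$ and a number $\beta>0$ such that the functional equals $\beta\operatorname{tr}M_\nu(U)$ for every measurable $U$ with $U(s)/\|s\|^2$ bounded. For $\Phi_g$ we have $\beta\le2$. For $\Psi_{w,\varsigma}$ with $r\ge e^{-60\ell^2}$ we have $\beta\le64\ell^2$. A sample point of $\nu$ has norm below $e^{-12\ell}\min\{r,1\}$ with probability at most $2e^{-6\ell}$, where $r=1$ for $\Phi_g$.*

To see the purpose of $\Phi_g$, take $g=\nabla\phi(0)$ and $U=\phi-\langle g,\cdot\rangle$. We have $\mathbb E[\zeta\sin\zeta]=e^{-1/2}$ and $0\le1-\sin\zeta\le2$. Lemma 1 and integration by parts therefore give a descent lemma with no dimension factor:

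$$\mathbb E\,\phi(z)_-\ \ge\ \frac{\|\nabla\phi(0)\|}{2\sqrt e}-C\tau_\phi(I).$$

The second functional handles outliers. It turns one unusually large Taylor remainder into a large trace.

### 3.3 Auditing an iterate

**Algorithm 1: Audit$(\phi)$**

1. Compute the forward coordinate estimator $g$ of $\nabla\phi(0)$ with radius $e^{-61\ell^2}$. If $\|g\|\le10$, return the *record* $X=-gg^\top$.
2. Set $h=\phi-\langle g,\cdot\rangle$ and $\rho=\ell^2$. Let $\nu$ represent $\Phi_g$.
3. Repeat for at most $5\ell$ rounds:
   - Call $s$ *bad* if $|h(s)|>2\rho\|s\|^2$. Let $U=0$ at bad points and $U=h$ elsewhere.
   - Evaluate $h$ at $N$ independent sample points of $\nu$ and at $N$ independent standard Gaussian points.
   - If one of them, $w$, is bad, set $\rho=|h(w)|/\|w\|^2$, let $\nu$ represent $\Psi_{w,\operatorname{sign}h(w)}$, and start the next round.
   - Otherwise estimate $M_\nu(U)$ by the entrywise median of means $\widehat M$, and set
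     $$X=\frac{512\,\ell^2}{\rho}\widehat M-\frac2dI.$$
     Return the *certificate* $X$ if $\operatorname{tr}X\ge1$ and $\|X\|_F\le C_2d\ell^2$. If not, return nothing.
4. If the rounds run out, return nothing.

An audit uses fewer than $B$ queries. By (4),

$$\|g-\nabla\phi(0)\|\le e^{-60\ell^2}. \tag{5}$$

### 3.4 The full method

**Algorithm 2**

Start at $x_0$ with $\theta=e^\ell$. At the start of each *stage*, set $\delta=e^{-2\ell}/\theta$ and $H=\delta I$, and open an empty list. Repeat the following *block* at most $J=\lfloor T/(2B)\rfloor$ times in total.

1. Take $B$ steps.
2. Choose $y$ uniformly among the $B$ iterates from which these steps were taken. Audit the normalized function at $y$.
3. If the audit returns a record, append $y$ and $\hat g=\theta H^{1/2}g$ to the list.
4. If it returns a record or a certificate $X$, set
   $$H\leftarrow H^{1/2}(I+\alpha X)H^{1/2}+\delta I .$$
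5. If the list has $m$ entries, the stage is complete. Halve $\theta$. Stop if $\theta<e^{-2\ell}$, and otherwise start a new stage at the current point.

Output the list $(y_k,\hat g_k)_{k\le m}$ of the last completed stage.

**Explanation of Algorithm 2.** A record widens the sampling distribution along a gradient too small to exploit. A certificate reduces its volume according to the curvature found. In both cases $\|\alpha X\|\le1/2$, so $H\succeq\delta I$ is preserved.

The analysis has three parts. Part I shows that audits are correct, Part II that a completed stage has the desired guarantee, and Part III that blocks are not wasted. Proofs of the lemmas are in Appendix C.

**Lemma 2 (Part I(1)).** *Let $h$ have Lipschitz gradient, and let $U$ be its truncation at level $\rho$ as in Algorithm 1. Let $p$ be the probability that a sample point of $\nu$ is bad. Then $\|M_\nu(U)\|_F\le C\rho d$, and for every $P\succeq0$,*

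$$|\operatorname{tr}(PM_\nu(U))|\le C\tau_h(P)+C\sqrt d\,p^{5/12}\bigl(\tau_h(P)+\rho d\operatorname{tr}P\bigr).$$

**Lemma 3 (Part I(2)).** *Under (4), with probability at least $1-e^{-3\ell}$, the audit is correct in the following sense.*

*(a) Any certificate it returns satisfies $\operatorname{tr}(PX)\le C\tau_\phi(P)$ for all $P\succeq0$.*

*(b) If $\phi$ is not productive, it returns a record or a certificate.*

**Lemma 4 (Part II).** *Suppose all audits are correct. Then each stage has at most $410m$ certificates. The list of a completed stage satisfies $\|\hat g_k-\nabla f(y_k)\|^2\le\theta e^{-\ell}$ and*

$$\frac1m\sum_{k=1}^m\hat g_k^\top P\hat g_k\le C\theta\bigl(\tau(P)+e^{-\ell}\operatorname{tr}P\bigr)\quad\text{for all }P\succeq0. \tag{6}$$

**Lemma 5 (Part III).** *Call a block useful if it lowers $f$ by at least $B\theta/4$ or updates $H$ in step 4. Given the past, each block is useful with probability at least $1/3$.*

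**Theorem 1 (Convergence in all geometries).** *Under Assumptions 1 and 2 and condition (3), Algorithm 2 uses at most $T$ exact function values. With probability at least $1-e^{-\ell}$, simultaneously for all $P\succeq0$,*

$$\frac1m\sum_{k=1}^m\nabla f(y_k)^\top P\,\nabla f(y_k)\ \le\ \frac{C\Delta}{T}\Bigl(\tau(P)+e^{-\ell}\operatorname{tr}P\Bigr). \tag{7}$$

*Proof.* Each block uses fewer than $2B$ queries, which gives the budget. All audits are correct except with probability $Te^{-3\ell}\le e^{-2\ell}$. By Lemma 5 and the Azuma–Hoeffding inequality, except with probability $e^{-J/18}\le e^{-2\ell}$, either the algorithm stops in step 5 or at least $J/6$ blocks are useful. Assume both events.

If it stops in step 5, its last stage has $\theta<2e^{-2\ell}\le2\Delta/T$.

Otherwise put $\theta_*=100\Delta/(BJ)$, so that $\theta_*\le300\Delta/T\le e^\ell$. There are at most $5\ell$ stages, and $f$ decreases by at most $\Delta$ in total. By Lemma 4, the number of useful blocks with $\theta\ge\theta_*$ is at most

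$$\frac{4\Delta}{B\theta_*}+5\ell\cdot411m=\frac J{25}+2055\,\ell m<\frac J6 .$$

The last inequality uses $B\ell m=O(d^9\ell^{13})$ and the choice of $C_0$. Hence a stage with $\theta<\theta_*$ was started, and the last completed stage has $\theta<2\theta_*$.

In both cases Lemma 4 gives (7). ∎

Let $\widehat G=\frac1m\sum_k\hat g_k\hat g_k^\top$, with pseudoinverse $\widehat G^+$. Let $\hat x$ be a point $y_k$ that minimizes $\hat g_k^\top\widehat G^+\hat g_k$.

**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold together with probability at least $1-e^{-\ell}$.*

*(a) For every $u\in\mathbb R^d$,*

$$\frac1m\sum_k\langle\nabla f(y_k),u\rangle^2\le\frac{C\Delta}T\bigl(L(u)+e^{-\ell}\|u\|^2\bigr).$$

*(b) Let $\mathcal X$ be any norm with $\|\nabla f(x)-\nabla f(y)\|_{\mathcal X^*}\le L_{\mathcal X}\|x-y\|_{\mathcal X}$. Suppose it is nondegenerate, in the sense that $L_{\mathcal X}\|u\|_{\mathcal X}^2\ge e^{-\ell}\|u\|^2$ for all $u$. Then*

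$$\|\nabla f(\hat x)\|_{\mathcal X^*}^2\le\frac{C\,d\,L_{\mathcal X}\Delta}{T}.$$

*Proof.* For (a), take $P=uu^\top$. For (b), the scores $\hat g_k^\top\widehat G^+\hat g_k$ have average $\operatorname{rank}\widehat G\le d$. By Cauchy–Schwarz, the selected vector satisfies $\langle\hat g,u\rangle^2\le d\,u^\top\widehat Gu$ for every $u$. Apply Lemma 4 with $\theta\le C\Delta/T$, use $L(u)\le L_{\mathcal X}\|u\|_{\mathcal X}^2$, and maximize over $\|u\|_{\mathcal X}\le1$. ∎

**Remark 2 (Discussion on the complexity).** Part (b) covers $\ell_1$, $\ell_\infty$, and the spectral and nuclear norms, in unknown bases. Replacing such a norm by an ellipsoidal one can cost a further factor $d$. Any fixed norm with $L_{\mathcal X}>0$ is nondegenerate once $T/d^9$ exceeds a polylogarithm of its scale.

Taking $P=I$ gives the leading term $O(\tau(I)\Delta\epsilon^{-2})$ for Euclidean $\epsilon$-stationarity. Here $\tau(I)\le dL$ bounds only the Laplacian, so positive and negative curvature may cancel. For a sum of $n$ components, the leading term becomes $O(n\tau(I)\Delta\epsilon^{-2})$, with no assumption on the individual components. This improves on the tuned variance-reduced term $d\sqrt nL\Delta\epsilon^{-2}$ (Fang et al., 2018; Ji et al., 2019) when $\tau(I)/L\ll d/\sqrt n$.

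## 4 A lower bound that allows gradient queries

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $T\ge2$, $\Gamma=\exp(C\sqrt{\log T})$ and $d\ge\Gamma$. Consider any randomized algorithm that makes at most $T$ queries to $(f,\nabla f)$ and returns at most $T$ points. There is an $f$ satisfying Assumptions 1 and 2 with $1\le L,\Delta\le\Gamma$ such that, with probability at least $9/10$, every returned point $y$ satisfies*

$$\|\nabla f(y)\|^2\ge\frac{(\tau(I)+1)\Delta}{\Gamma\,T}.$$

The proof is in Appendix D. For large $T$ and $\Gamma\le d\le T^{1/10}$, these instances satisfy (3). In that range, (7) is therefore optimal up to a factor $T^{o(1)}$, and gradient queries improve it by no more than that factor. We make no optimality claim about the factor $d$ in Corollary 1(b).

## 5 Conclusion

For smooth nonconvex functions with exact values, a zeroth-order method can adapt to its entire sampling geometry at the price of a constant factor and a polynomial start-up. We have not determined the shortest possible start-up. It also remains open whether, for sums of $n$ smooth components, variance reduction can lower the factor $n$ while keeping the guarantee dimension-free.

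## References

- Anonymous. Parameter-free variance reduced zeroth-order optimization for nonconvex problems. Manuscript under review.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- R. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 1989.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.
- C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- W. Gao, Y.-C. Chu, Y. Ye and M. Udell. Gradient methods with online scaling. *COLT*, 2025.
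- N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evol. Comput.*, 2001.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- K. Ji, Z. Wang, Y. Zhou and Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. *ICML*, 2019.
- F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- N. Marumo and A. Takeda. A general recipe for parameter-free nonconvex optimization via higher-order regularization. arXiv:2605.30891, 2026.
- Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- Y. Peng, Z. Tang and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.
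- K. Ren and L. Luo. A parameter-free and near-optimal zeroth-order algorithm for stochastic convex optimization. *ICML*, 2025.
- A. Sholokhov and A. Rogozin. Parameter-free zeroth-order optimization with ellipsoidal sampling. arXiv:2609.38561, 2026.
- S. Stich, C. Müller and B. Gärtner. Variable metric random pursuit. arXiv:1210.5114, 2012.
- D. Wierstra et al. Natural evolution strategies. *JMLR*, 2014.
- P. Yue, L. Yang, C. Fang and Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.

## A Related work

### A.1 Zeroth-order optimization

Nesterov & Spokoiny (2017) give the standard rate for random directions. Malladi et al. (2023) and Yue et al. (2023) replace $d$ by an effective dimension in a fixed geometry. Peng et al. (2026) study lower bounds under low curvature trace.

Our step is that of the classical (1+1) evolution strategy. Adapting a Gaussian covariance from function values is the idea behind CMA-ES and natural evolution strategies (Hansen & Ostermeier, 2001; Wierstra et al., 2014). Stich et al. (2012) analyze a variable-metric random search for convex functions. Sholokhov & Rogozin (2026) give a parameter-free method that is supplied with a fixed sampling ellipsoid.

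### A.2 Parameter-free optimization

Carmon & Hinder (2024) formalize the price of adaptivity. Marumo & Takeda (2026) treat unknown scalar constants in nonconvex problems. Kunstner et al. (2023) and Gao et al. (2025) use gradients to compete with a best preconditioner on convex problems. We know of no earlier guarantee of the form (7), or of one that covers all norms at the tuned rate.

### A.3 Techniques

The determinant argument follows the analysis of quasi-Newton methods (Byrd & Nocedal, 1989). Keeping a sum of matrices inside a cone is in the spirit of Blackwell (1956). Lemmas 1 and B.2 are Gaussian versions of classical gradient and Calderón–Zygmund estimates for Poisson's equation. The selection of $\hat x$ is the usual leverage-score argument.

The lower bound uses the randomized zero-chain method of Carmon et al. (2020). We nest chains so that they can reuse coordinates. For fixed $d$, faster rates are known on bounded domains (Bubeck & Mikulincer, 2020).

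## B Useful facts

**Lemma B.1 (Standard facts).** *For the first two, see Janson (1997).*

1. *If $q$ is a polynomial of degree at most two, then $\|q(z)\|_{L^4}\le3\|q(z)\|_{L^2}$.*
2. *If $\psi$ has polynomial growth, then $\mathbb E\,\psi(\sqrt t\,z)^2=\sum_{j\ge0}t^j\|\nabla^j\psi_t(0)\|_F^2/j!$. The $j$th term is the squared norm of the Hermite component of degree $j$.*
3. *The median of means of $N\ge C\log(1/\eta)$ independent copies of a variable with variance $\sigma^2$ has error at most $C\sigma\sqrt{\log(1/\eta)/N}$, with probability at least $1-\eta$.*

**Lemma B.2.** *If $\psi$ has Lipschitz gradient and $|\operatorname{tr}\nabla^2\psi|\le\tau$ almost everywhere, then $\|\psi(z)-q(z)\|_{L^2}\le\tau$ for some polynomial $q$ of degree at most two.*

*Proof.* Let $q$ be the sum of the Hermite components of degree at most two, and let $\chi=\operatorname{tr}\nabla^2\psi$. Since $\psi$ grows at most quadratically, $\nabla^j\psi_t(0)\to0$ as $t\to\infty$ for each $j\ge3$. The heat equation gives

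$$\nabla^j\psi_1(0)=-\frac12\int_1^\infty\nabla^j\chi_t(0)\,dt .$$

For $t\ge1$, Lemma B.1(2) gives $\sum_{j\ge3}\|\nabla^j\chi_t(0)\|_F^2/j!\le t^{-3}\tau^2$. By Minkowski's inequality,

$$\|\psi-q\|_{L^2}\le\frac12\int_1^\infty t^{-3/2}\tau\,dt=\tau.\qquad∎$$

## C Proofs for the parameter-free method

### C.1 Proof of Lemma 1

Say that a functional has *mass* $\beta$ if it is the integral of $\operatorname{tr}M_\pi(U)$ against a positive measure on probes of total mass $\beta$. Signs can be absorbed into $\omega$, so masses add under sums and differences.

Let $\mathrm{He}_0=1$, $\mathrm{He}_1=\zeta$ and $\mathrm{He}_2=\zeta^2-1$. Differentiating the Gaussian kernel gives, for $j\le2$,

$$\frac{d}{dt}\,\partial_v^jU_t(y)=\frac{t+\|y\|^2}{2t^{1+j/2}}\operatorname{tr}M_{(y,t,v,\mathrm{He}_j)}(U). \tag{8}$$

As $t\to0$, we have $U_t(0)=O(t)$ and $\partial_vU_t(0)=O(\sqrt t)$. Integrating (8) shows that, for every $a>0$,

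$$a^{-2}U_{a^2}(0)\text{ has mass }\tfrac12,\qquad a^{-1}\partial_vU_{a^2}(0)\text{ has mass }1. \tag{9}$$

**The functional $\Phi_g$.** For $t\ge1$, define

$$\omega_t(\zeta)=t^{3/2}\Bigl(e^{1/(2t)}\sin\frac\zeta{\sqrt t}-\frac\zeta{\sqrt t}\Bigr).$$

Since $e^{1/(2t)}-1\le1/t$, we have

$$|\omega_t|\le|\zeta|+|\zeta|^3/6,\qquad|\omega_t'|\le1+\zeta^2/2,\qquad|\omega_t''|\le2|\zeta|.$$

So $\omega_t$ is allowed in a probe. The kernel

$$k_t(s)=t^{-3/2}\gamma_t(s)\,\omega_t\bigl(\langle v,s\rangle/\sqrt t\bigr)=\operatorname{Im}\gamma_t(s-iv)+\partial_v\gamma_t(s)$$

solves the heat equation. Thus $K(t)=\int Uk_t$ satisfies

$$K'(t)=\tfrac12t^{-3/2}\operatorname{tr}M_{(0,t,v,\omega_t)}(U).$$

Also $K(t)=O(t^{-1/2})$ as $t\to\infty$, so $K(1)$ has mass $1$. Finally,

$$\Phi_g(U)=U_1(0)-e^{-1/2}\bigl(\partial_vU_1(0)+K(1)\bigr),$$

which has mass $\frac12+2e^{-1/2}<2$.

**The functional $\Psi_{w,\varsigma}$.** Apply Taylor's formula to $U_{r^2}$ between $0$ and $w$. The expression multiplied by $\varsigma$ becomes

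$$\frac{U_{t_0}(w)-U_{r^2}(w)}{r^2}+\frac{U_{r^2}(0)+r\,\partial_vU_{r^2}(0)}{r^2}+\int_0^1(1-\lambda)\,\partial_v^2\bigl(U_{r^2}-U_{R^2}\bigr)(\lambda w)\,d\lambda .$$

By (8) and (9), these terms have masses at most $20\ell$, $3/2$ and $\log(R/r)\le5\ell+60\ell^2$. The remaining term of $\Psi_{w,\varsigma}$ has mass $\ell^2/2$. The total is at most $64\ell^2$.

**Small sample points.** Put $\eta=e^{-6\ell}$ and $r'=\min\{r,1\}$. We bound the probability that $|\langle v,s\rangle|\le\eta^2r'$.

- For a probe with $t\ge\eta^2r'^2$, it is at most $\eta$, by the bound on the Gaussian density.
- For a probe of smaller variance centered at $w$, it is at most $4\eta^2\le\eta$, by Chebyshev's inequality.
- All remaining probes come from (9) with $a\ge r'$, where $t$ has density proportional to $1$ or $t^{-1/2}$ on $(0,a^2)$. They have total probability at most $\eta$. ∎

### C.2 Part I

**Proof of Lemma 2.** By the triangle inequality and concavity of $p^{5/12}$, it suffices to treat one probe. Write

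$$\psi=\frac{h(y+\sqrt t\,z)}{t+\|y\|^2},\qquad\bar\psi=\frac{U(y+\sqrt t\,z)}{t+\|y\|^2},\qquad\text{so that}\quad|\bar\psi|\le2\rho(1+\|z\|^2). \tag{10}$$

For symmetric $Z$ with $\|Z\|_F=1$, Lemma B.1(1) and Hölder's inequality give $\|\operatorname{tr}(ZW)\|_{L^2}\le C$. With (10), this proves the Frobenius bound.

For the trace bound, let $S=P/\|P\|$ and $\tau=\tau_h(S)$. Decompose $z=z'+S^{1/2}\xi$, where $z'\sim N(0,I-S)$ and $\xi\sim N(0,I)$ are independent. Put

$$V=\omega(\zeta)(\|\xi\|^2-d)-2\omega'(\zeta)\langle S^{1/2}v,\xi\rangle+\omega''(\zeta)\,v^\top Sv .$$

Then $\|V\|_{L^{12}}\le C\sqrt d$. For a smooth compactly supported $F$, integration by parts in $z$ and in $\xi$ gives

$$\mathbb E[F(z)\operatorname{tr}(SW)]=\mathbb E[\omega(\zeta)\operatorname{tr}(S\nabla^2F(z))]=\mathbb E[F(z)V].$$

By density in $L^2$, it follows that $\operatorname{tr}(SM_\pi(U))=\mathbb E[\bar\psi V]$.

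Now fix $z'$, and take norms and expectations over $\xi$ only. The function $\xi\mapsto\psi$ has Lipschitz gradient, and its Laplacian is at most $\tau$ in absolute value. When $S$ is singular, this follows by mollifying $h$ and passing to the limit. Hence

$$|\mathbb E_\xi[\psi V]|\le\tau\,\mathbb E_\xi|\omega(\zeta)|.$$

Let $p'$ be the conditional probability of a bad point, and let $a=\|\bar\psi\|_{L^2}$. Suppose first that $p'\le6^{-4}$. Take $q$ from Lemma B.2. Splitting into good and bad points gives

$$\|q\|_{L^2}\le a+\tau+p'^{1/4}\|q\|_{L^4}\le a+\tau+\tfrac12\|q\|_{L^2}.$$

So $\|\psi\|_{L^2}\le3(a+\tau)$. Applying Hölder's inequality on the bad set, with $\frac12+\frac1{12}+\frac5{12}=1$, yields

$$|\mathbb E_\xi[\bar\psi V]|\le\tau\,\mathbb E_\xi|\omega(\zeta)|+C(a+\tau)\,\|V\|_{L^{12}}\,p'^{5/12}.$$

If $p'>6^{-4}$, the same inequality follows from $|\mathbb E_\xi[\bar\psi V]|\le a\|V\|_{L^2}$.

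Average over $z'$ with the same Hölder exponents, using $\mathbb Ea^2\le C\rho^2d^2$ and $\mathbb Ep'=p$. Multiplying by $\|P\|\le\operatorname{tr}P$ finishes the proof. ∎

**Proof of Lemma 3.** We may assume $\|g\|>10$. In each round, given the past, the following events hold except with total probability $Ce^{-5\ell}$.

(i) If no bad point is drawn, then the bad set has probability at most $5\ell/N$ under each of the two sampling distributions.

(ii) The median-of-means estimate formed from the samples of $U$ satisfies $\|\widehat M-M_\nu(U)\|_F\le C\rho d^2\sqrt{\ell/N}$. This follows from Lemma B.1(3), since by (10) each entry has second moment at most $C\rho^2d^2$.

(iii) Every sampled point has norm at least $e^{-12\ell}\min\{r,1\}$. This follows from Lemma 1 and the Gaussian density bound.

With probability at least $1-e^{-3\ell}$, these hold in every round. We assume this.

By (iii), every sampled point has norm at least $e^{-60\ell^2}$. By (4) and (5), such points satisfy $|h(s)|\le\Lambda\|s\|^2$. So $\rho\le\Lambda$ throughout. Since $\rho$ more than doubles in each new round, a round with no bad point occurs within $5\ell$ rounds. Consider that round.

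*Claim (a).* We have $\tau_h=\tau_\phi$ and $\rho\ge\ell^2$. If $C_1$ is large enough, Lemma 2, (i) and (ii) give

$$\frac{512\ell^2}\rho\operatorname{tr}(PM_\nu(U))\le C\tau_\phi(P)+\frac{\operatorname{tr}P}d,\qquad\frac{512\ell^2}\rho\|\widehat M-M_\nu(U)\|_F\le\frac1d .$$

The term $-2I/d$ in $X$ absorbs both errors, which proves (a).

*Claim (b).* Lemma 2 gives $\|X\|_F\le C_2d\ell^2$ for large $C_2$. It suffices to show that

$$\operatorname{tr}M_\nu(U)\ge\frac\rho{128\ell^2}, \tag{11}$$

because then $\operatorname{tr}X\ge4-1-2=1$.

Suppose first that this is the first round, so $\rho=\ell^2$. Let $F=U+\langle g,\cdot\rangle$. Let $E$ be the event that $z$ is bad or $\phi(z)<-B/64$. Since $\phi$ is not productive, $\Pr(E)\le5\ell/N+64/B$. Outside $E$ we have $F(z)_-=\min\{\phi(z)_-,B/64\}$. Therefore

$$\mathbb EF(z)_-\le1+(\|g\|+4\rho d)\sqrt{\Pr(E)}\le\frac32+\frac{\|g\|}{100}.$$

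It follows that

$$\Phi_g(U)=e^{-1/2}\|g\|+\mathbb E[F(z)(1-\sin\zeta)]\ge0.58\|g\|-3\ge2.$$

Lemma 1 gives $\operatorname{tr}M_\nu(U)\ge1$, which implies (11).

In a later round, $\nu$ represents $\Psi_{w,\varsigma}$, where $\varsigma h(w)=\rho r^2$. On the ball $\|s-w\|\le e^{-5\ell}r$ we have $\|\nabla h\|\le3\Lambda r$. So on that ball $|h(s)-h(w)|\le\rho r^2/100$ and $U=h$. Leaving the ball with $s=w+\sqrt{t_0}\,z$ requires $\|z\|>e^{5\ell}$. Together with $|U(s)|\le2\rho\|s\|^2$ and $d\le e^\ell$, this gives

$$\varsigma\,U_{t_0}(w)\ge0.9\rho r^2.$$

Next, with $c=\lambda r/R\le e^{-5\ell}$,

$$R^2\,\partial_v^2U_{R^2}(\lambda w)=\mathbb E\Bigl[U(Rz)\bigl((\zeta-c)^2-1\bigr)e^{c\zeta-c^2/2}\Bigr].$$

On $|\zeta|\le\ell$, the factor multiplying $U$ is at most $2\ell^2$ in absolute value. The event $|\zeta|>\ell$ contributes at most $C\rho dR^2e^{-\ell^2/8}\le\rho R^2/10$. Moreover, (4) and (5) give $U(s)\ge-\Lambda-2\Lambda\|s\|$, so

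$$\mathbb E|U(Rz)|\le U_{R^2}(0)+2e^{-\ell}R^2 .$$

Hence the integral in $\Psi_{w,\varsigma}$ has absolute value at most $\ell^2U_{R^2}(0)/R^2+\rho/10$. We conclude that $\Psi_{w,\varsigma}(U)\ge\rho/2$, and Lemma 1 gives (11). ∎

### C.3 Part II

**Proof of Lemma 4.** Changing variables in Lemma 3(a) shows that a certificate satisfies

$$\operatorname{tr}(PH^{1/2}XH^{1/2})\le C\tau_\phi(H^{1/2}PH^{1/2})=C\tau(P)/\theta.$$

For a record, $H^{1/2}XH^{1/2}=-\hat g\hat g^\top/\theta^2$. After $i$ certificates and $j\le m$ records in a stage, we therefore have

$$0\le\operatorname{tr}(PH)\le(1+i+j)\,\delta\operatorname{tr}P+\frac{C\alpha i\,\tau(P)}\theta-\frac\alpha{\theta^2}\sum_{k\le j}\hat g_k^\top P\hat g_k . \tag{12}$$

Take $P=I$. Since $\tau(I)\le dL$, $L/\theta\le\delta\Lambda$ and $i+j\le e^\ell$, we get $\operatorname{tr}H\le d\delta e^{5\ell}$. Thus $\log\det(H/\delta)\le5d\ell$.

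A certificate raises $\log\det H$ by at least $\alpha\operatorname{tr}X-\alpha^2\|X\|_F^2\ge\alpha/2$. A record lowers it by at most $-\log(1-100\alpha)\le200\alpha$. Adding $\delta I$ only raises it. Hence

$$\alpha i/2\le200\alpha m+5d\ell,$$

and so $i\le410m$.

At the end of the stage, multiply (12) by $\theta^2/(\alpha m)$ and use $\delta\theta/\alpha\le e^{-\ell}$. This gives (6). Finally, (5) gives

$$\|\hat g_k-\nabla f(y_k)\|^2\le\theta^2\,d\delta e^{5\ell}\,e^{-120\ell^2}\le\theta e^{-\ell}.\qquad∎$$

### C.4 Part III

**Proof of Lemma 5.** For a step from a productive iterate, let $Y$ be $\min\{\phi(z)_-,B/64\}$ divided by its conditional mean. This step lowers $f$ by at least $\theta Y$. For every other step, set $Y=1$.

The variables $Y-1$ are martingale differences with conditional variance at most $B/64$. By Chebyshev's inequality, their sum over the block exceeds $-B/4$ with probability at least $3/4$.

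On that event, if at least half the iterates are productive, then $f$ decreases by at least $B\theta/4$. Otherwise, Lemma 3(b) shows that the audit updates $H$ with probability at least $(1-e^{-3\ell})/2$. The block is therefore useful with probability at least $\frac38(1-e^{-3\ell})\ge\frac13$. ∎

## D Proof of the lower bound

**Construction.** We may assume $x_0=0$. Fix smooth nondecreasing functions $\chi,\psi,\kappa$, each with compactly supported derivative, such that:

- $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$;
- $0\le\psi\le1$, $\psi=0$ on $(-\infty,\frac14]$, and $\psi'\ge1$ on $[\frac12,1]$;
- $0\le\kappa\le2$, and $\kappa'\ge1$ on $[-\frac12,\frac12]$.

Set

$$K=\bigl\lceil\sqrt{\log_2(4T)}\,\bigr\rceil,\qquad b=2^K,\qquad A=6\|\chi'\|_\infty+2,\qquad\eta=\frac1{Ab+3}.$$

For a large absolute constant $C'$, let $R=C'/\eta$ and $D=\lceil C'R^2K^2\rceil$. Using a radial cutoff, fix a smooth map $\Pi:\mathbb R^D\to\mathbb R^D$ that is the identity on the ball of radius $R$, satisfies $\|\Pi\|\le2R$, and has first and second derivatives bounded by absolute constants.

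The variable $x$ has blocks $x_{l,j}\in\mathbb R^D$, for $0\le l<K$ and $1\le j\le b$. Any further coordinates are ignored. Put $\xi_{l,j}=\eta^{-l/2}x_{l,j}$.

For each word $\sigma$ over $\{1,\dots,b\}$ of length $l<K$, and each $j$, draw an independent uniform unit vector $u_{\sigma,j}\in\mathbb R^D$. Define

$$y_{\sigma,j}=\langle u_{\sigma,j},\Pi(\xi_{l,j})\rangle,\qquad a_{\sigma,j}=\chi(y_{\sigma,j-1})\prod_{i\ge j}\bigl(1-\chi(y_{\sigma,i})\bigr),$$

with $\chi(y_{\sigma,0})=1$.

The weight $a_{\sigma,j}$ is the probability that the last success among independent coins with biases $\chi(y_{\sigma,i})$ occurs at $j-1$. So these weights sum to at most $1$. They are affine in each bias, and hence $\sum_j|\partial a_{\sigma,j}/\partial y_{\sigma,i}|\le2\|\chi'\|_\infty$. The corresponding sums of second partial derivatives are $O(1)$.

Define recursively

$$F_\sigma=-A\sum_j\psi(y_{\sigma,j})+\sum_ja_{\sigma,j}\Bigl[\eta F_{\sigma j}-\chi(y_{\sigma j,b})\,\kappa(y_{\sigma,j})\Bigr],$$

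where $F_{\sigma j}=0$ and $\chi(y_{\sigma j,b})=1$ when the word $\sigma j$ has length $K$. Let

$$f(x)=F_\emptyset+\frac12\sum_{l,j}\|x_{l,j}\|^2 .$$

**Gap and smoothness.** By induction, $|F_\sigma|\le1/\eta$, and every bracket has absolute value at most $3$. So we may take $\Delta=2/\eta$.

Unroll the recursion to level $l\ge1$. The part of $F_\emptyset$ that depends on this level is $\eta^{l-1}$ times a weighted sum of brackets. Each weight is a product of factors $a_{\sigma,j}$, one from each earlier level. The weights sum to at most $1$. The norms of their first or second derivatives in any given blocks sum to $O(1)$.

Each bracket has $O(1)$ first and second derivatives in blocks of level at most $l$. The same is true of $F_\emptyset$ at level $0$. Thus, for $l'\le l$,

$$\|\nabla_{\xi_{l,j}}F_\emptyset\|+\|\nabla_{\xi_{l,j}}\nabla_{\xi_{l',j'}}F_\emptyset\|\le C\eta^{l-1}. \tag{13}$$

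In the variable $x$, every Hessian block therefore has norm at most $C/\eta$. It follows that $L$, $\Delta$, $\tau(I)$ and the number $KbD$ of coordinates used are all at most $e^{O(K)}$.

**No early stationary point.** Suppose that $\|\nabla f(x)\|<\frac12\eta^{K/2}$ and $y_{\emptyset,b}<1$. We derive a contradiction.

Every block satisfies $\eta^{-l}\|\nabla_{\xi_{l,j}}f\|<\frac12$. By (13), $\|\xi_{l,j}\|<R$, so $\Pi$ acts as the identity.

Call a word *active* if all weights on the path to it equal $1$. The empty word is active. Let $\sigma$ be active, of length $l$, with $y_{\sigma,b}<1$. As a function of the blocks of level $l$, $\eta^{-l}f$ equals

$$F_\sigma-c\,\chi(y_{\sigma,b})+\frac12\sum_j\|\xi_{l,j}\|^2$$

plus a constant, for some $c\ge0$.

If some $y_{\sigma,j}$ lay in $[\frac12,1]$, the derivative along $u_{\sigma,j}$ would be at most $1-A+6\|\chi'\|_\infty=-1$. This is impossible. Hence every $\chi'(y_{\sigma,i})$ vanishes, and there is a unique $j$ with $a_{\sigma,j}=1$. This $j$ has $y_{\sigma,j}<\frac12$.

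The derivative along $u_{\sigma,j}$ is then at most

$$y_{\sigma,j}-\chi(y_{\sigma j,b})\,\kappa'(y_{\sigma,j}).$$

If $\chi(y_{\sigma j,b})=1$, this is at most $-\frac12$, which is again impossible. So $\sigma j$ is active, has length below $K$, and satisfies $y_{\sigma j,b}<1$. Repeating the argument $K$ times gives a contradiction. We have shown that

$$y_{\emptyset,b}<1\quad\Longrightarrow\quad\|\nabla f(x)\|^2\ge\frac{\eta^K}4\ge\frac{e^{-O(K)}}T. \tag{14}$$

**The vectors are discovered one at a time.** Order the pairs $(\sigma,j)$ recursively. For $j=1,\dots,b$, list the pairs in the subtree of $\sigma j$, followed by $(\sigma,j)$. There are at least $b^K\ge4T$ pairs and at most $2b^K$, and the last is $(\emptyset,b)$.

Where $|y_{\sigma,j}|<\frac14$, the function depends on $y_{\sigma,j}$ only through $\kappa(y_{\sigma,j})$. Except for the first pair, the coefficient of this term contains the factor $\chi(y)$ of the preceding pair:

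- above the bottom level, the factor is $\chi(y_{\sigma j,b})$;
- at the bottom level with $j>1$, it occurs in $a_{\sigma,j}$;
- at the bottom level with $j=1$, it occurs in the weight of the last letter of $\sigma$ that exceeds $1$.

Let $f^{(i)}$ be obtained by setting all vectors after the $i$th to zero. If the $i$th and all later pairs have $|y|<\frac14$ at a point, then $f=f^{(i)}$ near that point.

Treat the returned points as further queries, for a total of at most $2T$. Simulate the algorithm by answering its $i$th query with $f^{(i)}$. In this simulation, the $i$th query is independent of the $i$th and all later vectors. By concentration on the sphere, each corresponding value satisfies $|y|\ge\frac14$ with probability at most $2\exp(-D/(128R^2))$.

There are $e^{O(K^2)}$ such events. For large $C'$, none occurs with probability at least $9/10$. In that case the simulation agrees with the real execution, and every returned point has $y_{\emptyset,b}<\frac14$.

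By averaging, some fixed choice of the vectors has the same property with probability at least $9/10$. Theorem 2 now follows from (14) and $K=O(\sqrt{\log T})$. ∎
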